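# Single-index Generalized Pareto regression with a bounded measurable scale: asymptotic normality at the optimal rate and the exact minimax risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Generalized Pareto regression in fixed dimension, with a positive tail index that is an unknown, nonconstant, smooth function of one linear combination of the covariates. The covariate density is bounded above and below on a convex body. The relative error of the Generalized Pareto approximation is at most of the order of a known power $\rho$ of the tail probability. The scale at a fixed reference level is only assumed bounded and measurable, and it is never estimated. From $m$ observations we construct an asymptotically normal estimator of the index vector with rate $m^{-\rho/(2\rho+1)}$ and bounded normalized bias. This rate is minimax even when the scale is known. Under a known bound on the derivative of the approximation error, we also find the exact local asymptotic minimax value of the one-sided error probabilities for each linear functional of the index, and we attain it.

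**Key words:** Extreme value index; Minimax risk; Nuisance scale; Single-index model.

**Short title:** Generalized Pareto regression without scale estimation

## 1 Introduction

Generalized Pareto (GP) regression describes the excesses of a response $Z$ through a tail index $\gamma(x)$ and a scale $\sigma(x)$ that depend on covariates $x\in\mathbb R^d$. To escape the curse of dimensionality, Hambuckers, Heuchenne and Lopez (2016), HHL below, let $\gamma(x)$ depend only on $\theta_0^Tx$. Their Theorem 3.2 shows that a pseudo-likelihood estimator of $\theta_0$ based on $N$ exceedances is asymptotically normal at rate $N^{-1/2}$.

That theorem has two limitations. First, it needs a twice differentiable scale, and an asymptotically linear estimator of it with uniform error $o_P(N^{-1/4})$. For a nonparametric scale this accuracy calls for more than $d/2$ derivatives, so the dimension comes back. Second, its bias condition concerns the distance to a strict Pareto tail, which can be much larger than the distance to a GP tail.

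Approaches based on the strict Pareto likelihood avoid the first limitation but share the second. They include Wang and Tsai (2009) for a known link and Yoshida (2022) for an unknown one. The latter is the closest result we know. It gives asymptotic normality and the rate $m^{-\beta/(2\beta+1)}$, where $m$ is the full sample size and $\beta$ is the smallest second-order exponent of the Pareto approximation. Gardes and Podgorny (2025) treat several indices. For specification tests, Peng, Li and Song (2026) remove the leading Pareto bias when it lies in the span of the parameter derivatives. Without covariates, Hall and Welsh (1984) found the optimal rate for $\gamma$, and Drees (2001) obtained upper and lower bounds on the asymptotic minimax risk.

We remove both limitations, with a different estimator. Suppose that the GP approximation has a known second-order exponent $\rho>0$, and that the link and design satisfy the conditions of Section 3.1. Then:

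- $\theta_0$ has an asymptotically normal estimator with rate $m^{-\rho/(2\rho+1)}$, uniformly over bounded measurable scales. When $\rho>\max\gamma$, this can exceed the rates of HHL and Yoshida by a power of $m$ (Section 4).
- No faster uniform rate is possible, even with a known scale.
- Under a known von Mises bound, the local minimax value of the one-sided error probabilities has an explicit limit, which our estimator attains. The unknown scale costs nothing if $\rho\le\min\gamma$, and it strictly lowers the information if $\rho>\max\gamma$.

Several ingredients have earlier sources. Kernel tail index estimators go back to Csörgő, Deheuvels and Mason (1985), and the removal of power bias terms is classical (Feuerverger and Hall, 1999). Our moment conditions are a tail version of higher-order projected scores (Waterman and Lindsay, 1996; Bonhomme, Jochmans and Weidner, 2024). Soft-thresholded weights and their duality with a hardest pair of hypotheses come from Sacks and Ylvisaker (1978) and Donoho (1994). Our empirical choice of weights is related to Hirshberg and Wager (2021), and the risk criterion is that of Huber (1968). The lower bound randomizes a nuisance function on small cells and controls its moments, as in Robins and Ritov (1997) and Wang et al. (2008).

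Section 2 describes the model and the estimator. Section 3 states the results, Section 4 compares rates, and Section 5 concludes. All proofs are in the Appendix.

## 2 Generalized Pareto regression with a measurable scale

### 2.1 The model

We observe $m$ independent copies of $(Z,X)$, with $X$ in a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior, $d\ge2$. Replacing $Z$ by $\max(Z,1)$, we assume $Z\ge1$. Write $\alpha=1/\gamma$. For $z\ge z_0$, the model is

$$S(z|x):=\mathbb P(Z>z|X=x)=c(x)\{z+\tau(x)\}^{-\alpha(x)}e^{R(z,x)},\qquad \alpha(x)=g(\theta_0^Tx).\tag{2.1}$$

If $R=0$, the excess over any $u\ge z_0$ is exactly GP, with index $\gamma(x)$ and scale $\gamma(x)\{u+\tau(x)\}$. Thus $\tau$ parametrizes the scale, and $R$ is the error of the GP approximation. We identify $\theta_0$ by setting its first coordinate equal to one.

Fix $L>1$, $z_0\ge2L$ and $\rho>0$. Let $\Theta=\{\theta:\theta^{(1)}=1,\ |\theta|\le L\}$ and $\mathcal V=\{v\in\mathbb R^d:v^{(1)}=0\}$. Let $\mathcal G$ be the set of $g:\mathbb R\to[1/L,L]$ whose derivative is bounded by $L$ and $L$-Lipschitz. Put

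$$q=2+1/\rho,\qquad p=m^{-1/(2\rho+1)},\qquad n=mp,\qquad \varepsilon=n^{-1/2}=p^\rho,\qquad\lambda=\log m .$$

Here $n$ is the order of the number of exceedances in the final estimating equation.

### 2.2 Scores that do not involve the scale

Call $K$ an *admissible kernel* if $K_a(u)$ is $C^\infty$ on $[1/L,L]\times(0,\infty)$, vanishes for $u$ outside a compact subset of $(0,\infty)$, and satisfies, for some $\eta_0>0$,

$$\int K_a=1,\qquad\int|K_a(u)|u^\rho du\le\frac1{2\rho+1},\qquad\int K_a(u)u^{j/a}du=0\quad(1\le j\le\rho a+\eta_0).\tag{2.2}$$

Throughout, $j$ is an integer and integrals in $u$ are over $(0,\infty)$. Set $\psi_a(u)=K_a(u)-\int_u^\infty K_a(r)\,dr/r$. Since $\psi_a'=(uK_a)'/u$, integration by parts gives

$$-\int\psi_a'(u)u^r du=(r-1)\int K_a(u)u^{r-1}du,\qquad\int\psi_a^2=\int K_a^2.\tag{2.3}$$

With $u=z^{-\alpha}$, the function $(z+\tau)^{-\alpha}$ is a series in the powers $u^{1+j/\alpha}$, and $\tau$ enters only its coefficients. By (2.3), $\psi_\alpha$ annihilates every term of order $u^{1+\rho}$ or larger, whatever $\tau$ is.

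The efficiency of a kernel is $\kappa_K(a)=4/(q^2\int K_a^2)$. We compare it with

$$\kappa(a)=\min_{(b_j)}\int_0^\infty\Big(\Big|1+\sum_{1\le j<\rho a}b_ju^{j/a}\Big|-u^\rho\Big)_+^2du.\tag{2.4}$$

At $b=0$ the integral equals $\kappa_0=2\rho^2/\{(1+\rho)(1+2\rho)\}$.

**Lemma 2.1** *Every admissible kernel has $\kappa_K\le\kappa\le\kappa_0$, and $\kappa(a)<\kappa_0$ if and only if $\rho a>1$. The function $\kappa$ is continuous on $\{a:\rho a\notin\mathbb N\}$. There are admissible kernels $K^{(i)}$ such that $\inf_{i,a}\kappa_{K^{(i)}}(a)>0$ and $\kappa_{K^{(i)}}\to\kappa$ locally uniformly on that set.*

Fix an admissible kernel and a Borel function $A:\mathcal X\to[1/L,L]$. The choice of $A$ affects constants but not the rate. Define the following functions of $(Z,X)$, both zero when $y=0$:

$$\xi(y,a)=\frac{y\,\kappa_K(a)}{a}\,\psi_a\!\left(\frac{Z^{-a}}{p\{|y|/A(X)\}^{1/\rho}}\right),\qquad M(y,a)=-\partial_a\xi(y,a).$$

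The variable $y$ sets both the weight of an observation and its threshold.

### 2.3 Estimation procedure for $\theta_0$

We estimate $\ell^T\theta_0$ for a unit vector $\ell\in\mathcal V$, using a tuning constant $t>0$. Split the sample into three blocks of size $\lfloor m/\lambda\rfloor$ and a fourth block containing the rest. Let $\mathbb P_1,\dots,\mathbb P_4$ be the block averages. The constants $C_0,C_1$ below are sufficiently large, depending only on $\mathcal X,L,\rho,t$ and a lower bound for $\kappa_K$.

**Step 1: crude estimator.** Partition $\mathcal X$ into the Voronoi cells of a maximal $1/\lambda$-separated set. With $z_m=m^{1/(2L)}$, define on each cell $\mathcal C$, of volume $|\mathcal C|$,
$$\bar\alpha=-\log\{\mathbb P_1\mathbf 1(Z>z_m,X\in\mathcal C)/|\mathcal C|\}/\log z_m .$$

**Step 2: preliminary estimator.** Take $\mathcal N\subset\Theta\times\mathcal G$ such that the functions $g(\theta^T\cdot)$, $(\theta,g)\in\mathcal N$, form an $n^{-2/5}$-net of all such functions in the supremum norm on $\mathcal X$. We can choose it with $\log|\mathcal N|=O(n^{1/5})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Among its elements within $2C_0/\lambda$ of $\bar\alpha$, let $(\tilde\theta,\tilde g)$ maximize
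$$\mathbb P_2\int_{1/L}^{g(\theta^TX)}\psi_a(Z^{-a}/p)\,da .$$
Put $\tilde\alpha=\tilde g(\tilde\theta^T\cdot)$.

**Step 3: weights and thresholds.** Let $\bar x=\max_{\mathcal X}|x|$, and divide $[-L\bar x,L\bar x]$ into $J=\lceil n^{3/5}\rceil$ equal intervals. Consider
$$h_{v,\varphi}(x)=\tilde g'(\tilde\theta^Tx)\,v^Tx+\varphi(\tilde\theta^Tx),$$
where $v\in\mathcal V$, $|v|\le C_1$, and $\varphi$ equals a constant $\varphi_j$ on the $j$-th interval, with $|\varphi_j|\le C_1':=1+LC_1\bar x$. Let $\hat h=h_{\hat v,\hat\varphi}$ minimize
$$\hat Q(h)=\frac qp\,\mathbb P_3\int_0^{h(X)}M(y,\tilde\alpha(X))\,dy\qquad\text{subject to }\ell^Tv=t .$$
Put $\hat D=p^{-1}\mathbb P_3[M(\hat h(X),\tilde\alpha(X))\hat h(X)]$.

**Step 4: correction.** Set
$$\hat\vartheta_\ell=\ell^T\tilde\theta+\frac{t}{p\hat D}\,\mathbb P_4\,\xi(\hat h(X),\tilde\alpha(X)),\qquad\hat s=\frac{2t}{q\hat D^{1/2}} .$$

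With $e_1,\dots,e_d$ the canonical basis, let $\hat\theta=(1,\hat\vartheta_{e_2},\dots,\hat\vartheta_{e_d})^T$. Ties are broken measurably. If a step is undefined, an event whose probability tends to zero, we set $\hat\vartheta_\ell=0$ and $\hat s=1$.

## 3 Asymptotic properties

A statement holds *uniformly* if it holds along every sequence of laws that satisfy the assumptions with the same $\mathcal X,L,z_0,\rho,A$. We write $\|\cdot\|$ for the norm of $L^2(\mathcal X,dx)$.

### 3.1 Consistency of the preliminary estimator

**Assumption on the regression function.**

**Assumption 1** *$(\theta_0,g)\in\Theta\times\mathcal G$ and $\max_{x\in\mathcal X}|g'(\theta_0^Tx)|\ge1/L$.*

The last condition excludes a constant link, for which $\theta_0$ is not identified.

**Assumption on the design and the tail.**

**Assumption 2** *$X$ has a density $f$ on $\mathcal X$, and (2.1) holds with Borel functions satisfying*
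$$1/L\le f,c\le L,\qquad|\tau|\le L,\qquad|R(z,x)|\le Lz^{-\rho\alpha(x)} .$$

No continuity of $f$, $c$, $\tau$ or $R$ is required.

**Theorem 3.1** *Under Assumptions 1 and 2 there is a constant $C$ such that, with probability tending to one uniformly,*
$$|\tilde\theta-\theta_0|+\|\tilde\alpha-\alpha\|\le C\lambda^{1/2}n^{-2/5},\qquad\|\nabla(\tilde\alpha-\alpha)\|\le C\lambda^{1/2}n^{-1/5}.$$

The proof is in Section 6.3.

### 3.2 Asymptotic normality

The following von Mises condition is used only for exact constants.

**Assumption 3** *$R(\cdot,x)$ is locally absolutely continuous, and $|z\,\partial_zR(z,x)|\le A(x)z^{-\rho\alpha(x)}$.*

For a bounded function $k$ that is bounded away from zero, define the information

$$\mathcal I(k)=\inf_{v,\varphi}E\Big[k(\alpha(X))\,\gamma(X)^2c(X)A(X)^{-1/\rho}\,\big|g'(\theta_0^TX)v^TX+\varphi(\theta_0^TX)\big|^q\Big].\tag{3.1}$$

The infimum is over $v\in\mathcal V$ with $\ell^Tv=1$ and bounded Borel $\varphi$. It is positive, by (6.8) below.

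**Theorem 3.2** *Fix an admissible kernel, and let Assumptions 1 and 2 hold.*

*i) There are random variables $B_m$ such that, uniformly, $|B_m|+\hat s+1/\hat s=O_P(1)$ and*
$$\frac{m^{\rho/(2\rho+1)}(\hat\vartheta_\ell-\ell^T\theta_0)-B_m}{\hat s}\Longrightarrow\mathcal N(0,1).$$

*ii) Under Assumption 3, $|B_m|\le t/(2\rho+1)+o_P(1)$ uniformly.*

*iii) For a fixed law, $\hat s^2\to4/\{q^2t^{1/\rho}\mathcal I(\kappa_K)\}$ in probability. The last $d-1$ coordinates of $n^{1/2}(\hat\theta-\theta_0)$, centered at their respective $B_m$, converge jointly to $\mathcal N(0,\Sigma)$, with $\Sigma$ given in (6.14). If $\sup_xz^{\rho\alpha(x)}|R(z,x)|\to0$ as $z\to\infty$, then $B_m=o_P(1)$.*

The proof is in Section 6.4. Let $\Phi$ be the standard normal distribution function. Under Assumptions 1 to 3, each of the confidence limits
$$\hat\vartheta_\ell\pm n^{-1/2}\{t/(2\rho+1)+\hat s\,\Phi^{-1}(1-\beta)\}$$
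has asymptotic error probability at most $\beta$, uniformly. Running the procedure with a smaller value of $\rho$ gives a centered normal limit, as in HHL.

### 3.3 The exact minimax risk

Fix $\theta_*,g_*,f_*,c_*,\tau_*$ and $A$ satisfying the bounds above for some constant. Take $L$, and then $z_0$, sufficiently large. For $\delta\ge0$, let $\mathcal P_m(\delta)$ be the set of laws satisfying Assumptions 1 to 3 and
$$|\theta_0-\theta_*|+\|g-g_*\|_\infty+\|fc-f_*c_*\|\le1/\lambda,\qquad\|\tau-\tau_*\|_\infty\le\delta .$$
The case $\delta=0$ is that of a known $\tau$. Let $\mathcal I_*$ be (3.1) computed at the starred quantities. The risk of an estimator $T$ is
$$\mathcal R_m(T)=\sup_{P\in\mathcal P_m(\delta)}\max_{\pm}P\{\pm n^{1/2}(T-\ell^T\theta_0)>t\}.$$

**Theorem 3.3** *For every $t>0$,*
$$\lim_{m\to\infty}\inf_T\mathcal R_m(T)=\begin{cases}\Phi\big(-\{t^q\mathcal I_*(\kappa)\}^{1/2}\big),&\delta>0,\\[2pt]\Phi\big(-\{t^q\mathcal I_*(\kappa_0)\}^{1/2}\big),&\delta=0.\end{cases}$$
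*For $\delta>0$, the limit is attained by $\hat\vartheta_\ell$ with the kernel $K^{(i_m)}$, where $i_m\to\infty$ sufficiently slowly. The sequence $i_m$ depends neither on $\delta$ nor on the starred quantities.*

The proof is in Section 6.5. Both limits are positive, so the rate in Theorem 3.2 is optimal. The whole effect of the unknown scale is to replace $\kappa_0$ by $\kappa(\alpha(x))$. For instance, when $\rho=2$ we have $\kappa_0=8/15$, whereas $b_1=-2$ in (2.4) gives $\kappa(1)<0.151$.

## 4 Comparison with earlier rates

Taking $\tau=0$ gives the Hall-type class used for strict Pareto regression. Now suppose instead that $\rho>\bar\gamma:=\max\gamma$ and that $|\tau|$ is bounded away from zero. Then
$$z^{\alpha(x)}S(z|x)=c(x)\{1-\alpha(x)\tau(x)/z+o(1/z)\}.$$

The remainder in Assumption 14 of HHL is therefore at least of order $1/z$, and their Assumption 15 requires thresholds with $\inf_xu_x\gg N^{1/2}$. Since $N$ is at most of order $m(\inf_xu_x)^{-1/\bar\gamma}$, their theorem applies only when $N^{1/2}=o(m^{\bar\gamma/(2\bar\gamma+1)})$. In the same situation, the exponent in Yoshida (2022) is $\beta=\min\gamma$. Theorem 3.2 improves on both by a power of $m$.

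As an example, let $Z=\mu(X)+s(X)W$, where $W$ given $X$ is Fréchet with index $\alpha(X)$, and $\mu$ and $\log s$ are arbitrary bounded Borel functions. The tail condition holds with $\tau=-\mu$, $c=s^\alpha$ and $\rho=1$. If $\gamma\le1/4$ and $|\mu|$ is bounded away from zero, the earlier theorems give at best $m^{-1/6}$. Ours gives $m^{-1/3}$.

## 5 Conclusion

In model (2.1), smoothness of the scale plays no part in the optimal rate for $\theta_0$. The cost of a bounded measurable scale is a constant, determined by the finite-dimensional convex problem (2.4).

The results require a power bound on the remainder with a known exponent, so they do not cover the slowly varying remainders allowed by Assumption 14 of HHL. The exact constant also requires $A$ to be known, and it concerns one-sided error probabilities rather than quadratic loss. For exactly GP responses we obtain every rate $m^{-1/2+\eta}$ with $\eta>0$, but not $m^{-1/2}$. Finally, the search in Step 2 is a theoretical device, and we have not studied its computation.

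## 6 Appendix

The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $m$, $x$ or the law. We write $P$ for expectation over a new copy of $(Z,X)$, with estimated quantities held fixed. Let $\operatorname{soft}(y,r)=\operatorname{sgn}(y)(|y|-r)_+$ and $\bar k=\lfloor\rho L\rfloor+1$.

### 6.1 Proof of Lemma 2.1

Fix $a$. For $b$ in a bounded set, the integrand in (2.4) is supported in a fixed bounded interval. The integral is therefore convex and $C^1$ in $b$. It is positive, and its part over $[1,2]$ tends to infinity with $|b|$, so the minimum exists and is positive. If $\rho a>1$, the derivative in $b_1$ at $b=0$ is $2\int u^{1/a}(1-u^\rho)_+du>0$, whence $\kappa(a)<\kappa_0$. Otherwise the sum is empty.

A change of variable gives, for $y\in\mathbb R$ and $A>0$,

$$\min_b\int\Big(\Big|y+\sum_{1\le j<\rho a}b_ju^{j/a}\Big|-Au^\rho\Big)_+^2du=\kappa(a)A^{-1/\rho}|y|^q.\tag{6.1}$$

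Let $\Pi=1+\sum b_ju^{j/a}$ be optimal in (2.4), and let $w=\operatorname{soft}(\Pi,u^\rho)$. Optimality gives $\int wu^{j/a}=0$ for $1\le j<\rho a$. By (6.1), $\int(|y-1+\Pi|-u^\rho)_+^2\ge\kappa|y|^q$, with equality at $y=1$. Differentiating there gives $2\int w=q\kappa$. Moreover,
$$\kappa=\int w^2=\int w\Pi-\int|w|u^\rho=\int w-\int|w|u^\rho .$$
Hence $K^*=w/\int w$ satisfies
$$\int K^*=1,\qquad\int|K^*|u^\rho=1-\frac2q=\frac1{2\rho+1},\qquad\int(K^*)^2=\frac4{q^2\kappa}.$$
Conversely, any admissible kernel satisfies $1=\int K_a\Pi\le(\kappa\int K_a^2)^{1/2}+1-2/q$, that is, $\kappa_K\le\kappa$.

To construct smooth kernels, choose $\chi_{j,a}\in C_c^\infty(1,2)$, smooth in $a$, with $\int\chi_{j,a}u^{j'/a}du=\mathbf 1_{j=j'}$ for $0\le j,j'\le\bar k$. These are obtained by inverting the Gram matrix of the powers for a fixed bump weight. For large $r$, the kernel $K^0_a(u)=r\chi_{0,a}(ru)$ is admissible.

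Fix $\eta\in(0,1/2)$ and $a_0$ with $\rho a_0\notin\mathbb N$. Replace the corresponding $K^*(u)$ by $rK^*(ru)$, with $r$ slightly above one, so that the inequality in (2.2) becomes strict. Approximate the result in $L^2$ by some $\bar K\in C_c^\infty(0,\infty)$, keeping the supports in a bounded set, and put
$$K_a=\bar K-\sum_{0\le j<\rho a_0}\Big(\int\bar Ku^{j/a}du-\mathbf 1_{j=0}\Big)\chi_{j,a}.$$
On a small interval around $a_0$, whose closure avoids $\mathbb N/\rho$, this satisfies (2.2) and $\kappa_K(a)\ge(1-\eta)\kappa(a_0)$. Thus $\kappa$ is lower semicontinuous at $a_0$. Keeping $b$ fixed in (2.4) shows that it is upper semicontinuous. After shrinking the interval, $\kappa_K\ge(1-\eta)^2\kappa$ on it.

Cover $[1/L,L]$ by finitely many such intervals and by the $\eta$-neighborhoods of the points of $\mathbb N/\rho$, on which we use $K^0$. Glue the kernels with a smooth partition of unity. The constraints (2.2) and the functional $\int K^2$ are convex. The resulting kernel is therefore admissible, with efficiency at least $\kappa_{K^0}/4$ everywhere and at least $(1-\eta)^2\kappa$ outside these neighborhoods. Let $\eta\to0$. ∎

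### 6.2 Moments of the scores

Put $\omega=fc\,\kappa_K(\alpha)\gamma^2A^{-1/\rho}$, so that $\omega\asymp1$, and $Q(h)=\int_{\mathcal X}\omega|h|^q$. Write $E_x$ for expectation given $X=x$.

**Lemma 6.1** *Let Assumptions 1 and 2 hold. Uniformly in $x$, in bounded $y$, and in $a\in[1/L,L]$ with $|a-\alpha|\lesssim1/\lambda$, where $\alpha=\alpha(x)$,*

$$E_x\psi_a(Z^{-a}/p)=c\,p^{\alpha/a}(\alpha/a-1)\{1+o(1)\}+O(p\varepsilon),\tag{6.2}$$
$$fE_xM(y,\alpha)=p\{\omega\operatorname{sgn}(y)|y|^{q-1}+o(1)\},\tag{6.3}$$
$$fE_x\xi(y,\alpha)^2=p\{(2/q)^2\omega|y|^q+o(1)\}.\tag{6.4}$$

*Also $E_x\xi(y,\alpha)=O(p\varepsilon)$, and this is $o(p\varepsilon)$ if $\sup_xz^{\rho\alpha}|R|\to0$. Under Assumption 3,*

$$f|E_x\xi(y,\alpha)|\le p\varepsilon\{\omega|y|^q/(2\rho+1)+o(1)\}.\tag{6.5}$$

**Proof.** For $0<\pi\lesssim p$, Fubini's theorem gives

$$E_x\psi_a(Z^{-a}/\pi)=\int S(z|x)\,\partial_z\{\psi_a(z^{-a}/\pi)\}\,dz=-\int\psi_a'(u)\,S\big((\pi u)^{-1/a}\big|x\big)\,du.\tag{6.6}$$

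Only values with $z^{-a}\asymp\pi$ contribute. As $z\to\infty$, uniformly,
$$S(z|x)=cz^{-\alpha}\Big\{\sum_{0\le j\le\rho\alpha+\eta_0}\binom{-\alpha}{j}\tau^jz^{-j}+R(z,x)+o(z^{-\rho\alpha})\Big\}.$$
By (2.3), the power $z^{-\alpha-j}$ contributes $\pi^{r_j}(r_j-1)\int K_au^{r_j-1}du$, where $r_j=(\alpha+j)/a$. For $j\ge1$ the last integral vanishes at $a=\alpha$, so it is $O(|a-\alpha|)$. For $j=0$ it is $1+o(1)$. The remainder contributes $O(\pi^{(1+\rho)\alpha/a})$. Taking $\pi=p$ and using $p^{\alpha/a}\asymp p$ proves (6.2).

Now take $a=\alpha$ and $\pi=p(|y|/A)^{1/\rho}$, so that $A\pi^\rho=\varepsilon|y|$. Every power in the sum contributes zero. Hence
$$E_x\xi(y,\alpha)=y\kappa_K\gamma c\,\pi\Big\{-\int(uK_\alpha)'\,R\big((\pi u)^{-\gamma},x\big)du+o(\pi^\rho)\Big\}.$$
This gives the two order statements. Under Assumption 3, integration by parts bounds the integral by $\gamma A\pi^\rho\int|K_\alpha|u^\rho\le\gamma\varepsilon|y|/(2\rho+1)$, which proves (6.5).

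For (6.3) and (6.4), apply the first identity in (6.6) to $M$ and to $\xi^2$. Replacing $S$ by $cz^{-\alpha}$ costs $O(\pi^{1+\min(\rho,1/L)}|\log\pi|)=o(p)$. After this replacement, (6.4) follows from the second identity in (2.3). Formula (6.3) follows by differentiating
$$\frac{y\kappa_K(a)}a\,c\,\pi^{\alpha/a}\Big(\frac\alpha a-1\Big)\int K_au^{\alpha/a-1}du$$
at $a=\alpha$. ∎

In the same range of $(y,a)$, the functions $\psi_a(Z^{-a}/p)$ and $\xi$ are bounded, and they vanish unless $Z^{-\alpha(X)}\le Cp$ for a constant $C$. Let $F=(\log Z)^2\mathbf 1(Z^{-\alpha(X)}\le Cp)$. Direct differentiation and Assumption 2 give

$$|M|\lesssim|y|F,\qquad|\partial_aM|+|\partial_yM|\lesssim F,\qquad E_xF^k\lesssim p\lambda^{2k}\quad(k=1,2).\tag{6.7}$$

In particular, $M$ is Lipschitz in $y$, also across $y=0$.

### 6.3 Proof of Theorem 3.1

There are $O(\lambda^d)$ cells in Step 1. Each has diameter at most $2/\lambda$ and, by convexity, volume $\gtrsim\lambda^{-d}$. For $x\in\mathcal C$,
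$$\mathbb P(Z>z_m,X\in\mathcal C)\asymp|\mathcal C|z_m^{-\alpha(x)}\gtrsim\lambda^{-d}m^{-1/2}.$$
By Chebyshev's inequality and a union bound, all empirical frequencies are within a factor two of their means, with probability tending to one. Then $\|\bar\alpha-\alpha\|_\infty\le C_0/\lambda$. Every candidate $\alpha+\Delta$ in Step 2 has $\|\Delta\|_\infty\le3C_0/\lambda$, and one has $\|\Delta\|_\infty\le n^{-2/5}$.

Step 2 maximizes $\mathbb P_2G_\Delta$, where $G_\Delta=\int_{\alpha(X)}^{\alpha(X)+\Delta(X)}\psi_a(Z^{-a}/p)\,da$. By (6.2),
$$C^{-1}\|\Delta\|^2-C\varepsilon^2\le-p^{-1}PG_\Delta\le C\|\Delta\|^2+C\varepsilon^2 .$$
The variable $G_\Delta$ is bounded and $PG_\Delta^2\lesssim p\|\Delta\|^2$. Put $r_m=\lambda^{1/2}n^{-2/5}$. Bernstein's inequality and $\log|\mathcal N|\lesssim n^{1/5}$ give, for all candidates at once and with probability tending to one,
$$p^{-1}|(\mathbb P_2-P)G_\Delta|\lesssim r_m\|\Delta\|+r_m^2 .$$
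Comparing the maximizer with the candidate closest to $\alpha$ yields $\|\Delta\|\lesssim r_m$, where from now on $\Delta=\tilde\alpha-\alpha$.

Take affinely independent $x_0,\dots,x_d\in\mathcal X$. Since $\nabla\Delta$ is Lipschitz, for $0<b\le1/2$,
$$\nabla\Delta(x)^T(x_i-x)=b^{-1}\{\Delta((1-b)x+bx_i)-\Delta(x)\}+O(b).$$
Subtracting the identity for $i=0$ and taking norms gives $\|\nabla\Delta\|\lesssim\|\Delta\|/b+b$. Choose $b=n^{-1/5}$.

The functions $\Delta$ and $\nabla\Delta$ are Lipschitz with polynomially small $L^2$ norms, so their supremum norms are polynomially small too. Note that $\partial_1\Delta=\tilde g'(\tilde\theta^Tx)-g'(\theta_0^Tx)$. By Assumption 1 and convexity, $\mathcal X$ therefore contains a ball of fixed radius on which both derivatives have constant sign and modulus at least $1/(4L)$.

For $v\in\mathcal V\setminus\{0\}$, put $e=v-(\tilde\theta^Tv)e_1$. Then $\tilde\theta^Te=0$, $v^Te=|v|^2$ and $|e|\asymp|v|$. Take $v=\theta_0-\tilde\theta$. On the chords of the ball parallel to $e$, the function $\tilde\alpha$ is constant, while $\alpha$ has a slope of constant sign and modulus $\gtrsim|v|$. Integrating over these chords gives $|\theta_0-\tilde\theta|\lesssim\|\Delta\|$. ∎

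For general $v$ and any Borel $\varphi$, the function $h_{v,\varphi}$ is affine on the corresponding chords, with slope of modulus $\gtrsim|v|$. Hence

$$Q(h_{v,\varphi})\gtrsim|v|^q.\tag{6.8}$$

The same argument applies with $(\theta_0,g)$ in place of $(\tilde\theta,\tilde g)$.

### 6.4 Proof of Theorem 3.2

Condition on the first two blocks, on the event of Theorem 3.1. Since $\lambda^2\|\Delta\|_\infty\to0$, (6.7) shows that (6.3) also holds for $M(y,\tilde\alpha)$.

*The empirical criterion.* Let $\mathcal X_j$ be the set of $x\in\mathcal X$ for which $\tilde\theta^Tx$ lies in the $j$-th interval. Define
$$N_j=\frac1p\sup_{|v|\le C_1,\,|\varphi_j|\le C_1'}\Big|(\mathbb P_3-P)\Big[M(h_{v,\varphi},\tilde\alpha)\,\mathbf 1_{\mathcal X_j}(X)\,\big(1,\tilde g'(\tilde\theta^TX)X^T\big)\Big]\Big|,\qquad N_+=\sum_jN_j .$$

We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose a class is indexed by a fixed bounded Euclidean set, and $F_0$ is both its envelope and its Lipschitz coefficient. Then the expected supremum of the centered average of $m'$ observations is $O\{(PF_0^2/m')^{1/2}\}$. With (6.7), this gives

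$$EN_j\lesssim\lambda^{5/2}\varepsilon|\mathcal X_j|^{1/2},\qquad EN_+\lesssim\lambda^{5/2}\varepsilon J^{1/2}\lesssim\lambda^{5/2}n^{-1/5}.\tag{6.9}$$

Since $\hat Q(h)=qp^{-1}\int_0^1\mathbb P_3[M(rh,\tilde\alpha)h]\,dr$, it follows from (6.3) that $\sup|\hat Q-Q|\lesssim N_++o(1)$ on the feasible set. The same bound holds for $|\hat D-Q(\hat h)|$. Therefore

$$\hat D=Q(\hat h)+o_P(1)=\min Q+o_P(1),\tag{6.10}$$

where the minimum is over the feasible set of Step 3. We have $Q(h_{t\ell,0})\lesssim t^q$. By (6.8), for $C_1$ large, $|\hat v|<C_1$ and $\hat D\asymp1$ with probability tending to one.

*Approximate orthogonality.* Write $\hat M=M(\hat h,\tilde\alpha)$ and $\Gamma(h)=p^{-1}P[\hat Mh]$. We claim that

$$|\Gamma(\hat h)-\hat D|\lesssim N_+,\qquad|\Gamma(h_{v,0})|\le|v|N_+\ \ (v\in\mathcal V,\ \ell^Tv=0),\qquad|\Gamma(\mathbf 1_{\mathcal X_j})|\le N_j.\tag{6.11}$$

The first bound follows from the definition of $N_j$. The second follows from the first-order condition $\mathbb P_3[\hat Mh_{v,0}]=0$. The third follows in the same way if $|\hat\varphi_j|<C_1'$.

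If $\hat\varphi_j=C_1'$, then $\hat h\ge1$ on $\mathcal X_j$, so $\Gamma(\mathbf 1_{\mathcal X_j})\ge0$ by (6.3). Optimality gives $\mathbb P_3[\hat M\mathbf 1_{\mathcal X_j}]\le0$, and the bound follows again. The case $\hat\varphi_j=-C_1'$ is symmetric.

*Linearization.* Put $v_0=\theta_0-\tilde\theta$. Let $\varphi_0$ be the step function that agrees with $g-\tilde g$ at the midpoints of the intervals. By Taylor's formula and Theorem 3.1,
$$\|\alpha-\tilde\alpha-h_{v_0,\varphi_0}\|\lesssim|v_0|^2+|v_0|\,\|\partial_1\Delta\|+1/J\lesssim\lambda n^{-3/5},$$
and consequently $\sum_j\varphi_{0,j}^2|\mathcal X_j|\lesssim r_m^2$.

The function $h_{v_0,\varphi_0}-(\ell^Tv_0/t)\hat h$ has its $v$-component orthogonal to $\ell$. So (6.11) gives
$$\big|\Gamma(h_{v_0,\varphi_0})-\hat D\,\ell^Tv_0/t\big|\lesssim|v_0|N_++\sum_j|\varphi_{0,j}|N_j=O_P(\lambda^3n^{-3/5}),$$
by (6.9) and the Cauchy–Schwarz inequality. Since $|\Gamma(h)|\lesssim\|h\|$ by (6.3),

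$$\Gamma(\alpha-\tilde\alpha)=\hat D\,\ell^Tv_0/t+o_P(\varepsilon).\tag{6.12}$$

Now condition on the third block as well. By (6.7),
$$\xi(\hat h,\tilde\alpha)=\xi(\hat h,\alpha)+\hat M\,(\alpha-\tilde\alpha)+O(F\Delta^2).$$
Here $p^{-1}\mathbb P_4F\Delta^2=O_P(\lambda^2r_m^2)$ and $p^{-1}(\mathbb P_4-P)\hat M\Delta=O_P(\lambda^2\varepsilon r_m)$. Both are $o_P(\varepsilon)$. Inserting (6.12) in Step 4 cancels the preliminary error and leaves

$$n^{1/2}(\hat\vartheta_\ell-\ell^T\theta_0)=B_m+\frac t{\hat D}\,\frac{(\mathbb P_4-P)\xi(\hat h,\alpha)}{p\varepsilon}+o_P(1),\qquad B_m=\frac{t\,P\xi(\hat h,\alpha)}{\hat Dp\varepsilon}.\tag{6.13}$$

Because $mp\varepsilon^2=1$, the variable $(p\varepsilon)^{-1}(\mathbb P_4-P)\xi$ is a sum of conditionally independent centered terms bounded by $O(\varepsilon)$. By (6.4) and (6.10), its conditional variance is $(2/q)^2\hat D+o_P(1)$. The Berry–Esseen theorem and Lemma 6.1 prove i). Part ii) follows from (6.5) and (6.10). The last assertion of iii) also follows from Lemma 6.1.

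For the rest of iii) we use a deterministic lemma.

**Lemma 6.2** *Suppose that $\tilde\theta\to\theta_*$ and that $\tilde g'(\tilde\theta^T\cdot)\to g_*'(\theta_*^T\cdot)$ uniformly on $\mathcal X$, where $(\theta_*,g_*)$ satisfies Assumption 1. Let $\omega_*\asymp1$, and suppose that $\omega\to\omega_*$ in measure outside $\mathcal E=\{x:\rho g_*(\theta_*^Tx)\in\mathbb N\}$. Then $\int\omega_*|h|^q$ has a unique minimizer $h_*$ among the functions*
$$h=g_*'(\theta_*^Tx)v^Tx+\varphi(\theta_*^Tx),\qquad v\in\mathcal V,\ \ell^Tv=t,\ \varphi\text{ bounded Borel}.$$
*Moreover $\min Q\to\int\omega_*|h_*|^q$, and every feasible sequence with $Q(h_m)=\min Q+o(1)$ converges to $h_*$ in $L^q$.*

**Proof.** A $C^1$ function has zero gradient almost everywhere on each level set, so $g_*'(\theta_*^Tx)=0$ almost everywhere on $\mathcal E$. We can thus make $h$ vanish on $\mathcal E$ by changing $\varphi$, and the limiting infimum $Q_*$ is unchanged if we integrate over $\mathcal E^c$ only.

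By (6.8) we may restrict the limiting problem to $|v|\le C_1$. Truncating $\varphi$ at $\pm C_1'$ then does not increase $|h|$. Approximate $\varphi$ by continuous functions, and these by step functions. This shows that every such $h$ is an $L^q$ limit of feasible functions. Hence $\limsup\min Q\le Q_*$.

Conversely, the $h_m$ are uniformly bounded. Along a subsequence, $v_m$ converges and $\varphi_m(\tilde\theta^T\cdot)$ converges weakly in $L^q$. The weak limit is annihilated, as a distribution, by $\partial_l-\theta_*^{(l)}\partial_1$ for every $l\ge2$. As $\mathcal X$ is convex, it is a function of $\theta_*^Tx$. So the weak limit $h$ of $h_m$ has the required form, and
$$Q_*\le\int_{\mathcal E^c}\omega_*|h|^q\le\liminf\int_{\mathcal E^c}\omega|h_m|^q\le\limsup Q(h_m)\le Q_* .$$
Thus $h_m\to0$ in $L^q(\mathcal E)$, and $h$ is a minimizer. It is unique by strict convexity. On $\mathcal E^c$, weak convergence together with convergence of the norms gives strong convergence. ∎

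For a fixed law and kernel, $\omega$ does not depend on $m$. Lemma 6.2 and (6.10) give $\hat D\to t^q\mathcal I(\kappa_K)$ in probability, hence the limit of $\hat s^2$.

Let $h_l$ and $D_l$ be the limits of $\hat h$ and $\hat D$ for $\ell=e_l$, and let $s_l=(|h_l|/A)^{1/\rho}$. Apply the argument for (6.4) to products of scores. The conditional covariances in (6.13) converge to

$$\Sigma_{ll'}=\frac{t^2}{D_lD_{l'}}\int_{\mathcal X}fc\,\kappa_K(\alpha)^2\gamma^2h_lh_{l'}\int\psi_\alpha(u/s_l)\psi_\alpha(u/s_{l'})\,du\,dx,\tag{6.14}$$

because the integrand, taken as zero where $h_lh_{l'}=0$, is bounded and continuous in $(h_l,h_{l'})$. The multivariate Lindeberg theorem completes the proof. ∎

### 6.5 Proof of Theorem 3.3

**Upper bound.** For each fixed $K^{(i)}$, the following hold uniformly: the normal approximation of Theorem 3.2 i), the bound in ii), relation (6.10), and $|\tilde\theta-\theta_0|+\|\nabla\Delta\|_\infty=o_P(1)$. By Lemma 2.1, the constants $C_0,C_1$ and the bounds on $\omega$ can be taken independent of $i$.

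Choose increasing $m_i$ such that, for $m\ge m_i$ and all laws satisfying Assumptions 1 to 3, the Kolmogorov distance in i) is at most $1/i$, and each $o_P(1)$ term exceeds $1/i$ with probability at most $1/i$. Put $i_m=\max\{i:m_i\le m\}$. The four statements then hold for $K^{(i_m)}$.

Along any sequence of laws in $\mathcal P_m(\delta)$, Lemmas 2.1 and 6.2 give $\hat D\to t^q\mathcal I_*(\kappa)$ in probability. Since $\{t-t/(2\rho+1)\}/\hat s=\hat D^{1/2}$, the upper bound follows for $\delta>0$.

For $\delta=0$, apply the procedure to $Z+\tau_*(X)$. This variable follows (2.1) with $\tau=0$, and its remainder satisfies the bounds in Assumptions 2 and 3 up to a factor $1+O(1/z)$. The vanishing moments in (2.2) are then not needed in Lemma 6.1. Using smooth approximations of $(1+1/\rho)(1-u^\rho)_+$ as kernels gives the same conclusion with $\kappa_0$.

**Lower bound for $\delta>0$.** We may assume $\delta\le1$. Write $\alpha_*=g_*(\theta_*^T\cdot)=1/\gamma_*$, and fix $\eta>0$.

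*A least favorable direction.* Choose $h=g_*'(\theta_*^Tx)v^Tx+\varphi(\theta_*^Tx)$, with $v\in\mathcal V$, $\ell^Tv>t$ and $\varphi\in C_c^\infty$, and choose $A'=rA$ with $r<1$ close to one, so that
$$\int f_*c_*\gamma_*^2\,\kappa(\alpha_*)(A')^{-1/\rho}|h|^q<t^q\mathcal I_*(\kappa)+\eta .$$
By (6.1), there are Borel coefficients $b_j(x)$, zero for $j\ge\rho\alpha_*(x)$, such that
$$\Pi(u,x)=h(x)+\sum_{j=1}^{\bar k}b_j(x)u^{j\gamma_*(x)},\qquad w=\operatorname{soft}(\Pi,A'u^\rho)$$
satisfy

$$\mathcal J:=\int_{\mathcal X}f_*c_*\gamma_*^2\int w^2\,du\,dx<t^q\mathcal I_*(\kappa)+\eta.\tag{6.15}$$

For measurability, take the first near-minimizer in a countable dense list.

Reset $b(x)$ to zero where $|b(x)|>1/\eta'$, or where $\rho-\eta'<j\gamma_*(x)<\rho$ for some $j$. These sets decrease to the empty set as $\eta'\downarrow0$, so (6.15) persists for some $\eta'\in(0,\rho)$. The $b_j$ are now bounded and vanish unless $j\gamma_*\le\rho-\eta'$. In particular, there is $u_0$ such that $|\Pi|+1\le A'u^\rho/2$ for all $u\ge u_0$ and all $x$.

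Put $\theta_\pm=\theta_*\pm\varepsilon v$, $g_\pm=g_*\pm\varepsilon\varphi$ and $\alpha_\pm=g_\pm(\theta_\pm^T\cdot)$. Then $\alpha_\pm=\alpha_*\pm\varepsilon h+O(\varepsilon^2)$.

*Mixing the scale.* Let $\tau_i(x)=\tau_*(x)+i\delta/\bar k$ for $0\le i\le\bar k$. For a probability vector $\nu$, define the hazard function on the logarithmic scale
$$H(z;a,\nu)=-z\,\partial_z\log\sum_i\nu_i(z+\tau_i)^{-a}=a+\sum_{j=1}^{\bar k}H_j(a,\nu)z^{-j}+O(z^{-\bar k-1}).$$
It is smooth in $(1/z,a,\nu,\tau_*)$ on the relevant compact set.

The coefficient $H_j$ equals $j\binom{-a}{j}\sum_i\nu_i\tau_i^j$ plus a polynomial in $a$ and the lower moments. This system is triangular with nonzero diagonal, and the moments determine $\nu$ through a Vandermonde matrix. Thus $\nu\mapsto(H_1,\dots,H_{\bar k})$ is a bijection from $\{\sum\nu_i=1\}$ onto $\mathbb R^{\bar k}$, and its inverse is smooth, jointly with $(a,\tau_*)$.

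Let $\nu^*$ be the uniform vector, and define $\nu^\pm(x)$ by
$$H_j(\alpha_\pm,\nu^\pm)=H_j(\alpha_*,\nu^*)\pm\varepsilon\,b_jp^{-j\gamma_*},\qquad1\le j\le\bar k .$$
The last term is $O(p^{\eta'})$. Hence $\nu^\pm=\nu^*+O(p^{\eta'})$, and these are probability vectors for large $m$. Write $H_\pm=H(\cdot;\alpha_\pm,\nu^\pm)$, $H_*=H(\cdot;\alpha_*,\nu^*)$ and $u=z^{-\alpha_*}/p$. Taylor's formula in $1/z$ gives, uniformly for $z\ge z_0$,

$$H_\pm-H_*=\pm\varepsilon\,\Pi_\pm(u,x)+O(p^{\eta'}z^{-\bar k-1}).\tag{6.16}$$

Here $\Pi_\pm$ is $\Pi$ with its constant term $h$ replaced by $\pm(\alpha_\pm-\alpha_*)/\varepsilon=h+O(\varepsilon)$.

*Choosing the remainder.* Put
$$w_\pm=\operatorname{soft}\big(\Pi_\pm,\,A'z^{-\rho\alpha_\pm}/\varepsilon\big).$$
The second argument is $A'u^\rho\{1+o(1)\}$, uniformly for $z\ge z_0$ with $u$ bounded away from zero. So, for large $m$, the $w_\pm$ vanish for $u\ge u_0$ and are uniformly bounded. They converge to $w$ at each $(u,x)$.

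Define $R_\pm$ by $R_\pm(\infty,x)=0$ and
$$z\,\partial_zR_\pm=H_\pm-H_*\mp\varepsilon w_\pm .$$
By (6.16), $|z\partial_zR_\pm|\le\{A'+o(1)\}z^{-\rho\alpha_\pm}$. This gives Assumption 3 and, by integration, the bound on $R$ in Assumption 2 when $L$ is large. We also have $|z\partial_zR_\pm|\lesssim p^{\eta'}$. Together the two bounds give $R_\pm(z_0,x)=O(\lambda p^{\eta'})$.

Choose $c_\pm(x)$ so that the functions
$$\bar S_\pm=c_\pm e^{R_\pm}\sum_i\nu_i^\pm(z+\tau_i)^{-\alpha_\pm},\qquad\bar S_*=c_*\sum_i\nu^*_i(z+\tau_i)^{-\alpha_*}$$
agree at $z_0$. Then $c_\pm=c_*+O(\lambda p^{\eta'})$.

For $z_0$ large, each component $c_\pm e^{R_\pm}(z+\tau_i)^{-\alpha_\pm}$ is decreasing and less than one on $[z_0,\infty)$. Put the remaining mass at $z_0$, and give $X$ the density $f_*$. For large $m$, every Borel choice $i=i(x)$ then defines a law in $\mathcal P_m(\delta)$ with index $\theta_\pm$. Let $\bar P_\pm$ and $\bar P_*$ be the laws defined in the same way by $\bar S_\pm$ and $\bar S_*$.

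*The priors.* Partition $\mathcal X$ into finitely many cells of probability at most $m^{-3}$, and attach independent uniform variables to the cells. Let $i(x)$ be the quantile of $\nu^\pm(x)$ at the variable attached to the cell of $x$. This defines two priors on $\mathcal P_m(\delta)$.

The covariates fall in distinct cells with probability at least $1-1/m$. On this event, their labels $i(X_1),\dots,i(X_m)$ are conditionally independent. The prior mixtures of the sample laws are therefore within $1/m$ of $\bar P_\pm^{\otimes m}$ in total variation.

*The limit experiment.* The hazard function of $\bar P_\pm$ is $H_*\pm\varepsilon w_\pm$. With $U=Z^{-\alpha_*(X)}/p$,
$$\frac{d\bar P_\pm}{d\bar P_*}=\Big(1\pm\frac{\varepsilon w_\pm(U,X)}{H_*}\Big)\exp\Big\{\mp\varepsilon\gamma_*\int_U^\infty w_\pm(u,X)\frac{du}u\Big\}=:1+\zeta_\pm .$$
Under $\bar P_*$, the $\zeta_\pm$ are centered and $|\zeta_\pm|\lesssim\varepsilon U^{-1/8}\mathbf 1(U<u_0)$. Pointwise in $(U,X)$,
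$$\zeta_\pm/\varepsilon\to\pm\gamma_*\Big\{w(U,X)-\int_U^\infty w(u,X)\,du/u\Big\}.$$
The density of $(U,X)$ on $(0,u_0)\times\mathcal X$ is $pf_*c_*\{1+o(1)\}$. The second identity in (2.3) also holds for the bounded function $w$, whose support is bounded. Since $mp\varepsilon^2=1$, dominated convergence gives
$$mE\zeta_\pm^2\to\mathcal J,\qquad mE(\zeta_++\zeta_-)^2\to0,\qquad mE\zeta_\pm^4\to0 .$$

Let $\Lambda_\pm$ be the likelihood ratios of the $m$ observations. Lyapunov's theorem and the expansion of $\log(1+\zeta)$ show that, jointly under $\bar P_*^{\otimes m}$,
$$\log\Lambda_\pm\Longrightarrow\pm\mathcal J^{1/2}G-\mathcal J/2,\qquad G\sim\mathcal N(0,1).$$
By Fatou's lemma, the sum of the two error probabilities of any test between the priors has lower limit at least
$$E\exp(-\mathcal J^{1/2}|G|-\mathcal J/2)=2\Phi(-\mathcal J^{1/2}).$$

Apply this to the test $\mathbf 1(T>\ell^T\theta_*)$. Since $\ell^Tv>t$, each of its error probabilities is at most $\mathcal R_m(T)$. Using (6.15) and letting $\eta\to0$ proves the lower bound.

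**Lower bound for $\delta=0$.** Take $b=0$ and no mixing, so that $\kappa_0$ replaces $\kappa$. Then $H_\pm-H_*=(\alpha_\pm-\alpha_*)z/(z+\tau_*)$. Define $\Pi_\pm=\pm(H_\pm-H_*)/\varepsilon$, which is bounded and converges to $h$ at each $(u,x)$. After enlarging $u_0$, the rest of the argument applies unchanged. ∎
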